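# The least total cost of approximate coarsest-level solves in multigrid V-cycle methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the coarsest level of a multigrid V-cycle is solved iteratively, one wants the method to behave as it does with exact solves while spending few coarsest-level iterations in total. Known stopping criteria secure the first aim. We determine, to leading order, the least cost at which it can be secured. The cost is the worst case over Galerkin hierarchies of unrestricted size for symmetric positive definite problems, given bounds on the contraction number of the exact cycle and on the coarsest-level condition number. Arithmetic is exact. The coarsest-level solver is any deterministic algorithm that accesses its matrix through matrix-vector products, and it may reuse everything from earlier cycles.

We consider two goals. The first is to stay within a tolerance $\theta$ of every exact iterate. The second is to keep pace with an exact V-cycle that converges faster than its contraction number predicts and reaches $\theta$ in a known number of cycles. In both cases the least cost is quadratic in $\log(1/\theta)$, and we find the constant. For general smoothers, restarted conjugate gradients with suitable tolerances are asymptotically optimal. For symmetric V-cycles the constants are smaller, and are given by the Grötzsch modulus and by an integral of strong Szegő type. They are attained by a solver that extrapolates earlier solutions and, for the second goal, also feeds back earlier residuals.

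## 1. Introduction

A multigrid V-cycle combines smoothing on fine levels with the solution of a linear system on the coarsest level. On complicated domains and on parallel computers this system can remain large. It is then often solved approximately, for example by the conjugate gradient method (CG).

The effect on convergence has been analyzed for linear coarsest-level solvers in [10, 13, 17], and for two-level methods with nonlinear solvers in [16]. Vacek, Carson, and Soodhalter [15] treat the V-cycle with an arbitrary solver. They compare the inexact method (inV-cycle) with the exact one (exV-cycle). Building on [5], they give an absolute stopping criterion that keeps the two sequences of iterates within a prescribed distance. In their experiments, the best variant is the one that matches the number of exV-cycles with the fewest coarsest-level iterations in total. This minimum is found by trying many tolerances.

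To our knowledge, the size of the minimum over all solvers has not been studied. Sequences of inner tolerances have been optimized for other inner-outer iterations; see, e.g., [7, 9]. A solver can do more than choose tolerances, however. It can form initial guesses from earlier solutions [1, 6] or recycle Krylov subspaces [14]. Lower bounds for a single linear system [4, 11] do not limit what such reuse can save over a whole run.

In this paper we determine the least total number $W$ of products with the coarsest-level matrix. Suppose that the exV-cycle has contraction number at most $q<1$, the coarsest-level condition number is at most $\kappa$, and the initial error has norm at most one. We study two goals.

- *Tracking* asks that every inV-cycle iterate be within $\theta=e^{-L}$ of the exV-cycle iterate. This is the guarantee given in [15].
- *Keeping pace* asks for error $2\theta$ after $n$ cycles whenever the exV-cycle has error $\theta=\rho^n$ after $n$ cycles. Here $n$ and $\rho<q$ are given.

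Put $\ell=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\approx2/\sqrt\kappa$ and $\omega=\log(q/\rho)$. The leading terms of $\ell W$ are as follows (Theorems 4.3, 5.1, and 5.2).

| | all V-cycles | symmetric V-cycles |
|---|---|---|
| tracking | $\dfrac{L^2}{2\log(1/q)}$ | $\dfrac{L^2}{2\,\mathfrak m(q)}$ |
| keeping pace | $\omega\,n^2$ | $\Psi(\omega)\,n^2$ |

Here $\mathfrak m(q)>\log(1/q)$ is the Grötzsch modulus, and $\Psi$ is an explicit integral with $0<\Psi(\omega)\le\min\{\omega/2,\omega^2/\pi^2\}$. Thus the criterion of [15] is asymptotically optimal for tracking in the generality in which it was proved, and symmetric smoothing allows a smaller constant. Even for symmetric cycles, no reuse of information brings the worst-case cost down to a fixed amount per cycle.

Several tools come from elsewhere. Filtering errors so that they cancel later is the noise shaping of Sigma-Delta quantization [3]. Combining filters with prediction is familiar in source coding [18]. We choose the predictor by the maximal-volume principle [8]. The lower bounds adapt the resisting oracle of [11] and a tridiagonal example of the kind used in [12].

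All results are worst-case statements in exact arithmetic, for deterministic solvers and unrestricted dimensions. The hierarchies that prove the lower bounds are algebraic constructions, not finite element discretizations.

Section 2 fixes the notation and estimates the cost of stopping criteria. Section 3 constructs a solver with memory, and Section 4 proves the lower bounds. Section 5 evaluates the constants for symmetric cycles. Conclusions and open problems follow in Section 6.

## 2. Notation and motivating estimates

We solve $Ax=b$ with a symmetric positive definite matrix $A$, in the setting of [15]. The levels $j=0,\dots,J$ carry matrices $A_j\in\mathbb R^{n_j\times n_j}$, with $A_J=A$. The prolongations $P_j$ have full rank and satisfy $A_{j-1}=P_j^\top A_jP_j$. Pre- and post-smoothing have error propagation matrices $I-M_jA_j$ and $I-N_jA_j$, both of $A_j$-norm less than one. The cycle is *symmetric* if $N_j=M_j^\top$ for all $j$. We write $\|\cdot\|$ for the Euclidean norm.

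The exV-cycle has the error propagation matrix $E=E_J$, where $E_0=0$ and
$$E_j=(I-N_jA_j)\big[I-P_j(I-E_{j-1})A_{j-1}^{-1}P_j^\top A_j\big](I-M_jA_j).$$
The bracket acts as $E_{j-1}$ on the range of $P_j$ and as the identity on its $A_j$-orthogonal complement. Induction gives two facts. For a symmetric cycle, $E$ is self-adjoint and positive semidefinite in the $A$-inner product. A cycle whose coarsest-level solver returns zero, which corresponds to $E_0=I$, does not increase the $A$-norm of the error.

Define
$$S=(I-N_JA_J)P_J\cdots(I-N_1A_1)P_1,\qquad R=A_0^{-1}P_1^\top(I-A_1M_1)\cdots P_J^\top(I-A_JM_J)A .$$
With respect to the energy norms, $S$ has norm at most one. So has $R$, whose adjoint is $S$ with $M_j^\top$ in place of $N_j$.

Let $e_k$ be the error of the inV-cycle after $k$ cycles. In cycle $k$ the coarsest-level system is $A_0v_k=f_k$, and the solver returns $u_k=v_k-d_k$. Let $\delta_k=e_k-E^ke_0$ be the difference between the exV-cycle and inV-cycle iterates. By [15, Sections 3 and 4],
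$$v_k=Re_{k-1},\qquad e_k=Ee_{k-1}+Sd_k,\qquad \delta_k=\sum_{j\le k}E^{k-j}Sd_j. \tag{2.1}$$

Fix $0<q<1$ and $\kappa\ge2$, so that $\ell<2$. A problem is *admissible* if
$$\|E\|_A\le q,\qquad \operatorname{cond}(A_0)\le\kappa,\qquad \|e_0\|_A\le1.$$
A *coarsest-level solver* is a deterministic algorithm that receives $f_k$ and returns $u_k$ in cycle $k$. It knows $n_0,q,\kappa$ and the parameters of its goal. It may multiply arbitrary vectors by $A_0$, and has no other access to the problem. Memory and all other operations are free. The goals are these.

- **Tracking.** Given $\theta=e^{-L}$ with $L\ge2$, ensure $\|\delta_k\|_A\le\theta$ for all $k$.
- **Keeping pace.** Given $n\ge2$ and $\theta=\rho^n$ with $0<\rho<q$, ensure $\|e_n\|_A\le2\theta$ for all problems with $\|E^ne_0\|_A\le\theta$.

Let $W_{\rm tr}$ and $W_{\rm pace}$ be the least total numbers of products that suffice for all admissible problems concerned. The superscript "sym" restricts the problems to symmetric cycles. Constants in $O(\cdot)$ depend only on $q$ and $\rho$.

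For tracking we always put $n=\lceil\log(3/\theta)/\log(1/q)\rceil$. It suffices to ensure $\|\delta_k\|_A\le\theta/3$ for $k\le n$ and to return zero afterwards. Indeed, after cycle $n$ the two errors have norms at most $2\theta/3$ and $\theta/3$, and neither norm increases.

### 2.1. Motivating estimates

The absolute criterion makes the early solves expensive. For the Poisson problem of [15] with tolerance $10^{-11}$, the nine cycles take $110,111,103,89,73,56,27,10,3$ CG iterations. A criterion relative to the current error need not keep pace. For the jump-coefficient problem of [15], $\|E\|_A\approx0.62$, while the observed exV-cycle factors stay below $0.15$. With a relative criterion they deteriorate to about $0.62$.

We estimate what tolerances alone can guarantee. In $m$ steps, CG multiplies the $A_0$-norm of the error by at most $2e^{-\ell m}$. Reducing this norm by a prescribed factor $K\ge1$ therefore costs at most
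$$\ell^{-1}\log(2K)+2 \tag{2.2}$$
products, including one for the initial residual.

For tracking, use the absolute criterion $\|d_k\|_{A_0}\le(1-q)\theta/3$ and zero initial guesses. By (2.1), $\|\delta_k\|_A\le\theta/3$ and $\|v_k\|_{A_0}\le2q^{k-1}$ for $k\le n$. Summing (2.2) gives
$$\ell W_{\rm tr}\le\sum_{k=1}^n\log\frac{q^{k-1}}\theta+O(n)=\frac{L^2}{2\log(1/q)}+O(L). \tag{2.3}$$

For keeping pace, require $\|d_k\|_{A_0}\le\theta q^{k-n}/n$. Then $\|\delta_k\|_A\le\theta q^{k-n}\le\rho^k$ and $\|v_k\|_{A_0}\le2q^{k-1}$. Hence
$$\ell W_{\rm pace}\le\omega n^2+O(n\log n). \tag{2.4}$$
For symmetric cycles, Hölder's inequality gives $\|E^ke_0\|_A\le\rho^k$ for $k\le n$, which improves the leading term to $\omega n^2/2$.

These estimates raise two questions.

1. Can a solver that remembers earlier cycles avoid the quadratic growth?
2. If not, what is the smallest constant, and which solver attains it?

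## 3. A coarsest-level solver with memory

In this section the cycle is symmetric, so the spectrum of $E$ lies in $[0,q]$. The coarsest-level solutions of the exV-cycle, $RE^{k-1}e_0$, can then be predicted from one another. Moreover, a polynomial with large coefficients can be small on $[0,q]$. Large errors $d_k$ can therefore cancel in $\delta_n$.

### 3.1. A change of basis

We treat both goals together. With $U_i$ the Chebyshev polynomials of the second kind, set
$$\begin{array}{llll}\text{tracking:}&\varphi_i(\lambda)=\lambda^i,&\tau=1,&p(\lambda)=\theta;\\ \text{keeping pace:}&\varphi_i(\lambda)=U_i(2\lambda/q-1),&\tau=4/q,&p(\lambda)=\theta+\lambda^n.\end{array}$$
In both cases $\|p(E)e_0\|_A\le2\theta$, and $|\varphi_i|\le n$ on $[0,q]$ for $i<n$. Also,
$$\frac{\varphi_i(\lambda)-\varphi_i(\mu)}{\lambda-\mu}=\tau\sum_{a=0}^{i-1}\varphi_a(\lambda)\,\varphi_{i-1-a}(\mu). \tag{3.1}$$
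For the $U_i$, this follows by subtracting two copies of the generating function $(1-2xt+t^2)^{-1}$.

The *transform* of a sequence $a_1,\dots,a_n$ of scalars or vectors is the sequence defined by
$$\sum_{k=1}^na_k\lambda^{n-k}=\sum_{k=1}^n\hat a_k\varphi_{n-k}(\lambda).$$
It is triangular: $a_1,\dots,a_k$ and $\hat a_1,\dots,\hat a_k$ determine each other. For tracking it is the identity. Let $h(\mu)=(h_1(\mu),\dots,h_n(\mu))^\top$ be the transform of the sequence $\mu^{k-1}/p(\mu)$.

By (2.1) and linearity,
$$\delta_n=\sum_{k=1}^n\varphi_{n-k}(E)S\hat d_k. \tag{3.2}$$
Next, $v_k=RE^{k-1}e_0+\sum_{j<k}RE^{k-1-j}Sd_j$. On an eigenspace of $E$ with eigenvalue $\mu$, the sum over $j$ is transformed by means of
$$\sum_k\lambda^{n-k}\sum_{j<k}\mu^{k-1-j}d_j=\sum_j\frac{\lambda^{n-j}-\mu^{n-j}}{\lambda-\mu}\,d_j=\sum_j\frac{\varphi_{n-j}(\lambda)-\varphi_{n-j}(\mu)}{\lambda-\mu}\,\hat d_j .$$
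Using (3.1), we obtain $\hat v_k=Rh_k(E)p(E)e_0+\tau\sum_{j<k}R\varphi_{k-1-j}(E)S\hat d_j$. In particular,
$$\big\|\hat v_k-Rh_k(E)p(E)e_0\big\|_{A_0}\le\frac{4n^2}q\max_{j<k}\|\hat d_j\|_{A_0}. \tag{3.3}$$
Thus earlier errors influence later transformed systems only through a polynomial factor in $n$.

### 3.2. The solver and its cost

Let $\Delta$ be the largest minor of the kernel $h_k(\mu)$,
$$\Delta=\max\big|\det\big(h_{k_b}(\mu_a)\big)_{a,b=1}^m\big|. \tag{3.4}$$
The maximum is over $0\le m\le n$, indices $k_1<\dots<k_m$, and points $\mu_a\in[0,q]$. The empty determinant equals one.

Equivalently, $\Delta$ is the largest $|\det F|$ over $n\times n$ matrices $F$ whose columns are coordinate vectors or vectors $h(\mu)$. Fix a maximizer $F$. By Cramer's rule, every such vector $z$ satisfies $\|F^{-1}z\|\le\sqrt n$. Write $F$ as a lower triangular matrix $T$ with positive diagonal times an orthogonal matrix, and put
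$$c_{kj}=T_{kk}(T^{-1})_{kj},\qquad\gamma_k=\sqrt n\,T_{kk}.$$
Then $c_{kk}=1$. Since $\|T^{-1}z\|\le\sqrt n$, we have
$$|c_{kj}|\le\gamma_k,\qquad\max_{[0,q]}\Big|\sum_{j\le k}c_{kj}h_j\Big|\le\gamma_k,\qquad\prod_k\gamma_k=n^{n/2}\Delta. \tag{3.5}$$
In particular, $\gamma_k\ge1$. These numbers depend only on $q,n,\theta$ and the goal.

**Algorithm 3.1** (coarsest-level solve in cycle $k\le n$).

1. Compute $\hat f_k$ from $f_1,\dots,f_k$.
2. Apply $\lceil\ell^{-1}\log(22n^3\gamma_k/q)\rceil$ steps of CG to $A_0v=\hat f_k$, starting from $-\sum_{j<k}c_{kj}\hat u_j$. Call the result $\hat u_k$.
3. Return $u_k$, computed from $\hat u_1,\dots,\hat u_k$ by the inverse transform.

Up to a scalar factor, step 2 makes $d_k$ plus a fixed combination of $d_1,\dots,d_{k-1}$ small. For keeping pace, the solver thus adds earlier residuals to the current right-hand side.

Put $\varepsilon=\theta/(3n^2)$. We show by induction that $\|\hat d_k\|_{A_0}\le\varepsilon$. The initial error in step 2 is
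$$\sum_{j\le k}c_{kj}\hat v_j-\sum_{j<k}c_{kj}\hat d_j .$$
By (3.3) and (3.5), its $A_0$-norm is at most
$$\gamma_k\Big(2\theta+\frac{4n^3}q\varepsilon+n\varepsilon\Big)\le\frac{11n^3\gamma_k}q\,\varepsilon .$$
The prescribed CG steps reduce this to $\varepsilon$, which completes the induction.

Now (3.2) gives $\|\delta_n\|_A\le\theta/3$. For tracking, (2.1) gives the same bound for every $k\le n$. Adding the costs (2.2) and using (3.5) proves the following.

**Theorem 3.2.** *For either goal, Algorithm 3.1 achieves the goal on admissible symmetric problems (for tracking, it returns zero after cycle $n$). It uses at most*
$$\ell^{-1}\Big(\log\Delta+n\log\frac{22\,n^{7/2}}q\Big)+2n$$
*products with $A_0$.*

## 4. Lower bounds for all coarsest-level solvers

### 4.1. Several right-hand sides

Write $\operatorname{vol}Y=\det(Y^\top Y)^{1/2}$. Consider a deterministic algorithm that knows a matrix $G\in\mathbb R^{n_0\times m}$ with orthonormal columns $g_1,\dots,g_m$, and forms at most $W'$ products with $A_0$. We bound from below the volume of any residual matrix $G-A_0Y$ that it can produce.

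We begin with a model operator on finitely supported sequences $(\xi_0,\xi_1,\dots)$ of vectors in $\mathbb R^m$. Let $Z$ be the right shift, and let $G_0$ embed $\mathbb R^m$ as the block with index zero. Then $Z^\top Z=I$, $Z^\top G_0=0$, and $ZZ^\top=I-G_0G_0^\top$. Put
$$\sigma=e^{-\ell},\qquad C=I-\sigma Z,\qquad B=(1+\sigma)^{-2}C^\top C .$$
The Rayleigh quotients of $B$ lie in $[1/\kappa,1]$.

Call a finite-dimensional subspace $\mathcal V$ *closed* if it contains the range of $G_0$ and $Z^\top\mathcal V\subset\mathcal V$. If $\xi\in\mathcal V$, then $\mathcal V+\operatorname{span}\{Z\xi\}$ is again closed and contains $B\xi$.

Let the columns of $X$ be an orthonormal basis of a closed subspace $\mathcal V$. Then $Z^\top X=XD$, where $D$ is nilpotent and $\|D\|\le1$. Consequently,
$$CX=G_0(G_0^\top X)+ZX(D-\sigma I).$$
The columns of $[G_0,ZX]$ are orthonormal, so
$$\operatorname{vol}[G_0,CX]=|\det(D-\sigma I)|=\sigma^{\dim\mathcal V}.$$
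From $I=X^\top G_0G_0^\top X+D^\top D$ we also get
$$(CX)^\top CX=(I-\sigma D)^\top(I-\sigma D)+\sigma^2X^\top G_0G_0^\top X .$$
Here $\det(I-\sigma D)=1$ and $\|(I-\sigma D)^{-1}\|\le(1-\sigma)^{-1}$, and the last term has rank at most $m$. Therefore
$$\operatorname{vol}(CX)\le\big(1+\sigma^2(1-\sigma)^{-2}\big)^{m/2}\le(1-\sigma)^{-m}.$$

Let $Y$ have $m$ columns in $\mathcal V$, and put $Y'=(1+\sigma)^{-2}Y$. Column operations and the Hadamard–Fischer inequality give
$$\sigma^{\dim\mathcal V}=\operatorname{vol}[G_0-CY',CX]\le\operatorname{vol}(G_0-CY')\,(1-\sigma)^{-m}.$$
Finally, $G_0-BY=C^\top(G_0-CY')$, and $\|C^\top\xi\|\ge(1-\sigma)\|\xi\|$ for all $\xi$. Since $(1-\sigma)^2\ge1/\kappa$, we conclude that
$$\operatorname{vol}(G_0-BY)\ge\kappa^{-m}\sigma^{\dim\mathcal V}. \tag{4.1}$$

We now answer the algorithm's queries from this model. Let $\mathcal H$ be the orthogonal sum of $\mathbb R^{W'}$ and the space of sequences supported in blocks $0,\dots,W'$. Take $n_0=\dim\mathcal H$. Let $\tilde B$ act on $\mathcal H$ as the compression of $B$ on the sequences and as the identity on $\mathbb R^{W'}$.

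We maintain a closed subspace $\mathcal V$, a subspace $\mathcal D\subset\mathbb R^{W'}$, and an isometry $Q:\mathcal V\oplus\mathcal D\to\mathbb R^{n_0}$ with $QG_0=G$. Initially $\mathcal V$ is the range of $G_0$ and $\mathcal D=\{0\}$. A query $x$ is handled in three steps.

1. If $x$ is not in the range of $Q$, enlarge $\mathcal D$ by one dimension and extend $Q$ so that it is.
2. Write $x=Q(\xi,\eta)$. Add $Z\xi$ to $\mathcal V$ and extend $Q$ isometrically.
3. Answer $Q(B\xi,\eta)$.

After $i$ queries, $\mathcal V$ is supported in blocks $0,\dots,i$ and has dimension at most $m+i$. In particular, no $B\xi$ is affected by the compression.

At the end, extend $Q$ to all of $\mathcal H$. The matrix $A_0=Q\tilde BQ^\top$ is consistent with every answer. If the columns of $Y=Q(Y_1,Y_2)$ are combinations of the queries, then $G-A_0Y=Q(G_0-BY_1,-Y_2)$. Its volume is at least that of $G_0-BY_1$, and (4.1) applies.

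**Lemma 4.1.** *Let $n_0=m(W'+1)+W'$. Suppose that a deterministic algorithm knows $G$ and forms at most $W'$ products with any symmetric $A_0$ whose spectrum lies in $[1/\kappa,1]$. Then for some such $A_0$,*
$$\operatorname{vol}(G-A_0Y)\ge\kappa^{-m}e^{-\ell(W'+m)}$$
*for every $Y\in\mathbb R^{n_0\times m}$ whose columns are combinations of the multiplied vectors.*

### 4.2. A family of two-level methods

Let $A_0$ be symmetric with spectrum in $[1/\kappa,1]$. Fine-level vectors are pairs $(z,y)$, where $z\in\mathbb R^{n_0}$ and $y$ consists of $\nu$ blocks $y_a\in\mathbb R^{n_0}$. Choose $\nu\times\nu$ matrices $\Lambda_1,\Lambda_2$ of norm at most $\sqrt q$. Choose vectors $\alpha,\beta\in\mathbb R^\nu$ of squared norm at most $(1-q)/2$. With these acting blockwise, set
$$A=\begin{pmatrix}A_0&0\\0&I\end{pmatrix},\quad P_1=\begin{pmatrix}I\\0\end{pmatrix},\quad M_1=\begin{pmatrix}I&-\alpha^\top\\0&I-\Lambda_1\end{pmatrix},\quad N_1=\begin{pmatrix}I&0\\-\beta&I-\Lambda_2\end{pmatrix}.$$
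The smoothers are nonsingular and do not involve $A_0$. The cycle is symmetric if $\alpha=\beta$ and $\Lambda_2=\Lambda_1^\top$.

We check that the smoothers converge. Along an eigenvector of $A_0$ with eigenvalue $t$, use the energy coordinate $\zeta=\sqrt t\,z$. Pre-smoothing maps $(\zeta,y)$ to $((1-t)\zeta+\sqrt t\,\alpha^\top y,\ \Lambda_1y)$. By convexity of the square, the image has squared norm at most
$$(1-t)\zeta^2+(\alpha^\top y)^2+q\|y\|^2\le(1-t)\zeta^2+\tfrac{1+q}2\|y\|^2 .$$
Post-smoothing is the adjoint of a map of the same form, so both are strict contractions.

With $\Lambda=\Lambda_2\Lambda_1$, direct multiplication gives
$$E(z,y)=(0,\Lambda y),\qquad R(z,y)=(I-A_0)z+\alpha^\top y,\qquad Sd=\big((I-A_0)d,\ \beta A_0d\big).$$
In particular, $\|E\|_A\le q$. Take $e_0=(0,y^{(0)})$ and write $r_k=A_0d_k=f_k-A_0u_k$, with $r_0=0$. The second components $y^{(k)}$ of the errors and the right-hand sides satisfy
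$$y^{(k)}=\Lambda y^{(k-1)}+\beta r_k,\qquad f_{k+1}=(I-A_0)^2r_k+\alpha^\top A_0y^{(k)}. \tag{4.2}$$

Suppose that the blocks of $A_0y^{(0)}$ are known multiples of columns of $G$. By (4.2), one can then simulate $n$ cycles using the solver's own products and three more per cycle, namely $A_0u_k$, $A_0r_k$, and $A_0^2r_k$. For a solver of cost $W$, Lemma 4.1 therefore applies with $W'=W+3n$. The vectors $u_1,\dots,u_n$ are among those multiplied.

### 4.3. Symmetric cycles

Let $m$, $k_b$, and $\mu_a$ attain the maximum in (3.4). We may assume $m\ge1$, since otherwise $\log\Delta=0$. Put $t_i=i\pi/(n+1)$ and $\lambda_i=q\cos^2(t_i/2)$. Choose $\nu=m+n$ and
$$\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_m,\lambda_1,\dots,\lambda_n),\quad\Lambda_1=\Lambda_2=\Lambda^{1/2},\quad\alpha=\beta=s(1,\dots,1)^\top,\quad s^2=\frac{1-q}{4n}.$$
Let the last $n$ blocks of $y^{(0)}$ vanish, and let
$$y^{(0)}_a=\frac{\theta}{\kappa\sqrt n\,p(\mu_a)}A_0^{-1}g_a,\qquad a\le m.$$
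Since $p\ge\theta$, we have $\|e_0\|_A\le1$. For keeping pace, $p(\mu)\ge\mu^n$ also gives $\|E^ne_0\|_A\le\theta$.

We claim that a solver which achieves its goal satisfies
$$\|\hat r_k\|\le3\theta/s,\qquad k\le n. \tag{4.3}$$
For tracking, $s\|r_k\|\le\|Sd_k\|_A=\|\delta_k-E\delta_{k-1}\|_A\le2\theta$. For keeping pace, $\|\delta_n\|_A\le3\theta$. By (3.2), the block of $\delta_n$ belonging to $\lambda_i$ equals
$$\frac s{\sin t_i}\sum_k\sin\big((n-k+1)t_i\big)\,\hat r_k .$$
Orthogonality of the discrete sine transform gives $9\theta^2\ge s^2\frac{n+1}2\sum_k\|\hat r_k\|^2$. This proves (4.3).

It follows that $\|\hat d_k\|_{A_0}\le3\sqrt\kappa\,\theta/s$. In the present example,
$$Rh_k(E)p(E)e_0=\frac{s\theta}{\kappa\sqrt n}\sum_ah_k(\mu_a)A_0^{-1}g_a .$$
Insert this and $\hat v_k=\hat u_k+\hat d_k$ into (3.3), and use $\|A_0z\|\le\|z\|_{A_0}$. The result is
$$\Big\|\sum_ah_k(\mu_a)g_a-\frac{\kappa\sqrt n}{s\theta}A_0\hat u_k\Big\|\le\Theta:=\frac{60\,n^{7/2}\kappa^{3/2}}{q(1-q)}.$$

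Let $H=(h_{k_b}(\mu_a))_{a,b}$, so that $|\det H|=\Delta$. Taking $k=k_1,\dots,k_m$, we find a matrix $Y$, with columns in the span of the $u_k$, such that every column of $GH-A_0Y$ has norm at most $\Theta$. Lemma 4.1 and Hadamard's inequality give
$$\Delta\,\kappa^{-m}e^{-\ell(W+3n+m)}\le\Delta\operatorname{vol}(G-A_0YH^{-1})\le\Theta^m .$$
Thus $\ell(W+4n)\ge\log\Delta-n\log(\kappa\Theta)$. This matches Theorem 3.2.

**Theorem 4.2.** *Let $W$ be $W^{\rm sym}_{\rm tr}$ or $W^{\rm sym}_{\rm pace}$, and let $\Delta$ be the corresponding quantity (3.4). Then*
$$\big|\ell W-\log\Delta\big|\le n\log\frac{60\,n^{7/2}\kappa^{5/2}}{q(1-q)}+4n\ell .$$

### 4.4. General cycles

Now take $\nu=m=n$ and $s^2=(1-q)/2$. Let $\Lambda_2=\sqrt q\,I$, and let $\Lambda_1$ be $\sqrt q$ times the nilpotent shift that moves block $a$ to block $a+1$. Let $\beta$ and $\alpha$ be $s$ times the first and the last coordinate vector, respectively. Put
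$$y^{(0)}_{n+1-k}=\frac{A_0^{-1}g_k}{\kappa\sqrt n},\qquad k\le n.$$
Then $\|e_0\|_A\le1$ and $E^n=0$. No residual reaches the last block before the end of cycle $n$. Hence (4.2) gives
$$f_k=(I-A_0)^2r_{k-1}+\frac{s\,q^{k-1}}{\kappa\sqrt n}\,g_k,\qquad k\le n.$$
Since $A_0u_k=f_k-r_k$, a suitable multiple $u_k'$ of $u_k$ satisfies
$$\|g_k-A_0u_k'\|\le\frac{\kappa\sqrt n}{s}\,q^{1-k}\big(\|r_k\|+\|r_{k-1}\|\big). \tag{4.4}$$

For tracking, $\|r_k\|\le2\theta/s$ as before. The right-hand side of (4.4) is then at most $4\kappa\sqrt n\,s^{-2}\theta q^{1-k}$.

For keeping pace, the blocks of $y^{(n)}$ are $sq^{n-k}r_k$, so $\|r_k\|\le2\theta q^{k-n}/s$. The right-hand side is then at most $4\kappa\sqrt n\,s^{-2}\theta q^{-n}$.

Apply Lemma 4.1 and Hadamard's inequality. Up to a term $O(n\log(\kappa n))$, they bound $\ell W$ from below by $\sum_k\log(q^{k-1}/\theta)$ and by $n\log(q^n/\theta)$, respectively. These match (2.3) and (2.4).

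**Theorem 4.3.** *Over all admissible problems, with no symmetry assumption,*
$$\ell W_{\rm tr}=\frac{L^2}{2\log(1/q)}+O\big(L\log(\kappa L)\big),\qquad\ell W_{\rm pace}=\omega n^2+O\big(n\log(\kappa n)\big).$$
*Both leading terms are attained by CG with zero initial guesses and the tolerances of Section 2.1.*

## 5. The least cost for symmetric V-cycles

It remains to evaluate $\Delta$. We use the fact that $\det(I+H^\top H)=\det(I+HH^\top)$ is the sum of the squares of all minors of $H$, including the empty one.

### 5.1. Tracking

The Grötzsch modulus is
$$\mathfrak m(q)=\frac\pi2\,\frac{\mathcal K(\sqrt{1-q^2})}{\mathcal K(q)},$$
where $\mathcal K$ is the complete elliptic integral of the first kind. It satisfies $\mathfrak m(q)>\log(1/q)$. We abbreviate it by $\mathfrak m$.

Put $t_*=(1-q)/(1+q)$. The Zolotarev number $Z_i$ is the infimum of $\sup_{[t_*,1]}|r|\big/\inf_{[-1,-t_*]}|r|$ over rational functions $r$ of type $(i,i)$. We need two published facts.

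- By [2, (3.1) and Corollary 3.2] and the identity $\mathfrak m(t_*)\,\mathfrak m(q)=\pi^2/2$,
$$e^{-2i\mathfrak m}\le Z_i\le4e^{-2i\mathfrak m}. \tag{5.1}$$
- Let $D$ be diagonal with entries in $[t_*,1]$, and let $DC+CD$ have rank one. Then the $(i+1)$st singular value of $C$ is at most $Z_i\|C\|$ [2, Theorem 2.1].

For points $\mu_1,\dots,\mu_m\in[0,q]$ with $m\le n$, let $H$ have the columns $h(\mu_a)$, and let $C=(1/(1-\mu_a\mu_b))_{a,b}$. Here $h_k(\mu)=\mu^{k-1}/\theta$ and $q^n\le\theta$. Therefore $\theta^{-2}C-H^\top H$ is positive semidefinite, with trace at most $K=n/(1-q^2)$. Thus
$$H^\top H\preceq\theta^{-2}C\preceq K(I+H^\top H). \tag{5.2}$$

Put $t_a=(1-\mu_a)/(1+\mu_a)\in[t_*,1]$. Then $(t_a+t_b)C_{ab}=2/((1+\mu_a)(1+\mu_b))$, so the second fact applies. As $\|C\|\le K$, it gives $\det C\le(4K)^me^{-\mathfrak m\,m(m-1)}$. The square of every $m\times m$ minor of $H$ is at most $\det H^\top H$. By (5.2),
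$$\log\Delta\le\max_m\Big(mL-\mathfrak m\,\frac{m(m-1)}2\Big)+O(n\log n)\le\frac{L^2}{2\mathfrak m}+O(L\log L).$$

For the converse, take $m=\lfloor L/\mathfrak m\rfloor\le n$ and choose the points successively. Given $t_1,\dots,t_{a-1}$, the function $r(t)=\prod_{b<a}(t-t_b)/(t+t_b)$ satisfies $r(-t)=1/r(t)$. By (5.1), there is a point $t_a\in[t_*,1]$ with $|r(t_a)|\ge e^{-(a-1)\mathfrak m}$. Cauchy's determinant formula gives
$$\det C=\prod_a\frac1{1-\mu_a^2}\prod_{b<a}\Big(\frac{t_a-t_b}{t_a+t_b}\Big)^2\ge e^{-\mathfrak m\,m(m-1)}.$$
The matrix $H$ has at most $4^n$ minors. Hence (5.2) yields $(4K)^n\Delta^2\ge\theta^{-2m}e^{-\mathfrak m\,m(m-1)}$, which is the matching lower bound. Theorem 4.2 now gives the cost of tracking.

**Theorem 5.1.** *Over admissible problems with symmetric V-cycles,*
$$\ell W^{\rm sym}_{\rm tr}=\frac{L^2}{2\,\mathfrak m(q)}+O\big(L\log(\kappa L)\big),$$
*and Algorithm 3.1 attains the leading term.*

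For $q=2/3$, the bound assumed in the final experiments of [15], we have $\mathfrak m(q)\approx1.65$ and $\log(1/q)\approx0.405$. The constant is about a quarter of the one in (2.3). The ratio of the two constants tends to zero as $q\to1$.

### 5.2. Keeping pace

The zeros $z_1,\dots,z_n$ of $p(\lambda)=\lambda^n+\rho^n$ are simple. Their distance from $[0,q]$ is at least $\rho\sin(\pi/n)\ge2\rho/n$. Define $w_j$ by
$$2z_j/q-1=\tfrac12(w_j+w_j^{-1}),\qquad|w_j|<1.$$
The $w_j$ are distinct, and their set is closed under conjugation. The point $\frac12(w+w^{-1})$ is within $(1-|w|)/|w|$ of $[-1,1]$. Consequently,
$$1-|w_j|\ge\frac\rho{qn}. \tag{5.3}$$
We will show that $\log\Delta$ is close to
$$\mathcal I=-\sum_{j,k=1}^n\log|1-w_jw_k| .$$

By the definition of $h$,
$$\sum_kh_k(\mu)\varphi_{n-k}(\lambda)=\frac{p(\lambda)-p(\mu)}{(\lambda-\mu)\,p(\mu)}.$$
At $\lambda=z_j$ the right-hand side equals $1/(\mu-z_j)$. With $\mu=q\cos^2(t/2)$,
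$$(w_j^{-1}-w_j)\,\varphi_{i-1}(z_j)=w_j^{-i}-w_j^i,\qquad\frac{w_j^{-1}-w_j}{\mu-z_j}=-\frac4q\Big(1+2\sum_{i\ge1}w_j^i\cos it\Big).$$

Write $\mathbf w^i=(w_1^i,\dots,w_n^i)^\top$. Let $V$ have the columns $\mathbf w^{-i}-\mathbf w^i$ for $i=1,\dots,n$. Since $U_{i-1}(x)$ is monic in $2x$, Vandermonde's formula gives
$$|\det V|=\prod_j\frac{|1-w_j^2|}{|w_j|^n}\prod_{j<k}|w_j-w_k|\,|1-w_jw_k|\ne0. \tag{5.4}$$
Reverse the order of the components of $h$, which does not change $\Delta$. The preceding identities then say that
$$h=-\frac4q\Big(a_0+2\sum_{i\ge1}a_i\cos it\Big),\qquad a_i=V^{-1}\mathbf w^i. \tag{5.5}$$
Put $\Gamma=\sum_{i\ge0}a_ia_i^*$. We compare $\Delta^2$ with $\det(I+\Gamma)$, and then compute this determinant.

First, (5.5) gives $\Gamma\preceq\frac1\pi\int_0^\pi hh^\top dt$. By Andréief's identity, a principal minor of order $m$ of this integral is $1/m!$ times an average of squared minors of the form (3.4). Summing over the principal minors gives
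$$\det(I+\Gamma)\le2^n\Delta^2. \tag{5.6}$$

Conversely, for $c\in\mathbb C^n$ let $f(\zeta)=\sum_{i\ge0}(c^*a_i)\zeta^i$. Its squared norm in the Hardy space $H^2$ is $c^*\Gamma c$. It lies in the span of the functions $1/(1-w_j\zeta)$, and this span has the orthonormal basis
$$\frac{\sqrt{1-|w_j|^2}}{1-w_j\zeta}\prod_{k<j}\frac{\zeta-\bar w_k}{1-w_k\zeta},\qquad j=1,\dots,n.$$
The Cauchy–Schwarz inequality and (5.3) give $|f(\zeta)|^2\le2(q/\rho)n^2\,c^*\Gamma c$ for $|\zeta|\le1$. By (5.5),
$$c^*h=-\frac4q\big(f(e^{\mathrm it})+f(e^{-\mathrm it})-f(0)\big).$$
Hence $hh^\top\preceq Kn^2\Gamma$ on $[0,q]$, where now $K=288/(q\rho)$. For any $H$ with at most $n$ columns $h(\mu_a)$, we get $I+HH^\top\preceq Kn^3(I+\Gamma)$. Therefore
$$\Delta^2\le(Kn^3)^n\det(I+\Gamma). \tag{5.7}$$

To compute the determinant, extend the sum that defines $\Gamma$ to
$$\Gamma'=\sum_{i\ge-n}a_ia_i^*.$$
For $1\le i\le n$, the difference $a_{-i}-a_i$ is the $i$th coordinate vector. The inequality $(x\pm y)(x\pm y)^*\preceq2xx^*+2yy^*$ thus gives
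$$\tfrac13\Gamma'\preceq I+\Gamma\preceq3\Gamma'. \tag{5.8}$$
The matrix $V\Gamma'V^*$ has the entries $(w_j\bar w_k)^{-n}/(1-w_j\bar w_k)$. By Cauchy's formula and closure under conjugation, its determinant is
$$e^{\mathcal I}\prod_j|w_j|^{-2n}\prod_{j<k}|w_j-w_k|^2 .$$
Dividing by the square of (5.4), we obtain
$$\det\Gamma'=e^{2\mathcal I}\prod_j|1-w_j^2|^{-1}.$$
Together with (5.3) and (5.6)–(5.8), this proves $\log\Delta=\mathcal I+O(n\log n)$.

The quantity $\mathcal I$ is the logarithm of the constant in the strong Szegő limit theorem for the symbol $p(q\cos^2(t/2))$. In Appendix A we show directly that $\mathcal I=\Psi(\omega)n^2+O(n)$, where
$$\Psi(\omega)=\frac1{2\pi^2}\int_0^\omega\!\!\int_0^\omega\log\left|\frac{\sqrt{e^a-1}+\sqrt{e^b-1}}{\sqrt{e^a-1}-\sqrt{e^b-1}}\right|da\,db. \tag{5.9}$$
The appendix also proves the bounds on $\Psi$ stated below. With Theorem 4.2, this gives the cost of keeping pace.

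**Theorem 5.2.** *Let $0<\rho<q<1$, $\theta=\rho^n$, and $\omega=\log(q/\rho)$. Over admissible problems with symmetric V-cycles, for solvers that know $n$,*
$$\ell W^{\rm sym}_{\rm pace}=\Psi(\omega)\,n^2+O\big(n\log(\kappa n)\big),$$
*and Algorithm 3.1 attains the leading term. Moreover,*
$$0<\Psi(\omega)\le\min\Big\{\frac\omega2,\ \frac{\omega^2}{\pi^2}\Big\}.$$

The leading term is therefore at most $\pi^{-2}\log^2(q^n/\theta)$. This bound depends only on the factor by which the target $\theta$ lies below the worst-case error $q^n$.

For $q=0.62$ and $\rho=0.15$, the tolerances of Section 2.1 give the constant $\omega/2\approx0.71$, whereas $\Psi(\omega)<0.21$. These figures compare leading terms only. For about ten cycles our remainder bounds are not negligible, and we make no claim about running times.

## 6. Conclusions and open problems

We have determined the leading term of the worst-case number of coarsest-level products needed to track the exV-cycle or to keep pace with it, for deterministic solvers in exact arithmetic. It is quadratic in $\log(1/\theta)$ whatever the solver remembers. For general smoothers, memory does not improve on suitable tolerances. For symmetric cycles, the cost is governed by the largest minor of one scalar kernel, and a fixed linear combination of earlier data is asymptotically the best use of memory.

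The solver that keeps pace must be given $n$. The least cost when $n$ is unknown remains open. This solver also relies on cancellation between large terms, so its behavior in finite precision needs a separate analysis. Other open questions are whether the lower bounds extend to randomized solvers, and whether the constants are smaller for particular finite element hierarchies.

## Appendix A. Asymptotics of $\mathcal I$ and bounds on $\Psi$

For a Lipschitz function $g$ on $[0,\pi]$, put
$$g_i=\frac1\pi\int_0^\pi g(t)\cos it\,dt,\qquad[g]^2=\sum_{i\ge1}i\,g_i^2 .$$
Then $[\,\cdot\,]$ is a seminorm. The Cauchy–Schwarz and Bessel inequalities give $[g]^2\le\|g\|_{L^2}\|g'\|_{L^2}$.

Let $\mu=q\cos^2(t/2)$. Up to a constant factor, $|\mu-z_j|$ equals $|1-w_je^{\mathrm it}|\,|1-w_je^{-\mathrm it}|$. Hence $g=\log p(\mu)$ has the coefficients $g_i=-\frac1i\sum_jw_j^i$ for $i\ge1$. Expanding the logarithms in $\mathcal I$ gives
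$$\mathcal I=\sum_{i\ge1}\frac1i\Big(\sum_jw_j^i\Big)^2=[\log p(\mu)]^2 .$$

Write $\log p(\mu)=n\Phi+\eta$, where
$$\Phi=\log\max\{\mu,\rho\},\qquad\eta=\log(1+e^{-n\chi}),\qquad\chi=|\log(\mu/\rho)| .$$
Let $t_0\in(0,\pi)$ be the point at which $\mu=\rho$. Since $|\chi'|=\tan(t/2)$ is increasing, $\chi(t)\ge(\omega/t_0)|t-t_0|$. Also $|\chi'|\le\sqrt{q/\mu}\le\sqrt{q/\rho}\,e^{\chi/2}$. It follows that
$$|\eta|\le e^{-n\chi},\qquad|\eta'|\le n\sqrt{q/\rho}\;e^{-(n-1/2)\chi}.$$
Thus $\|\eta\|_{L^2}^2=O(1/n)$ and $\|\eta'\|_{L^2}^2=O(n)$, so $[\eta]=O(1)$. The triangle inequality yields $\mathcal I=[\Phi]^2n^2+O(n)$.

Integration by parts gives $\Phi_i=\frac1{\pi i}\int_0^{t_0}\tan(t/2)\sin it\,dt$. We use the expansion
$$\sum_{i\ge1}\frac{\sin it\,\sin iu}i=\frac12\log\left|\frac{\tan(t/2)+\tan(u/2)}{\tan(t/2)-\tan(u/2)}\right|,$$
which converges in $L^2([0,\pi]^2)$. Substitute $a=\log(q/\mu)$, for which $da=\tan(t/2)\,dt$ and $\tan(t/2)=\sqrt{e^a-1}$, and treat $u$ in the same way. This gives $[\Phi]^2=\Psi(\omega)$.

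The integrand of (5.9) is positive, so $\Psi(\omega)>0$. For $a>b$ it decreases as the ratio $(e^a-1)/(e^b-1)$ increases. This ratio is at least $e^{a-b}$ and at least $a/b$. The integrand is therefore bounded by each of
$$\log\coth\frac{|a-b|}4\qquad\text{and}\qquad\log\left|\frac{\sqrt a+\sqrt b}{\sqrt a-\sqrt b}\right| .$$
The first has integral $\pi^2$ over $a\in\mathbb R$. The second has integral $2\omega^2$ over $[0,\omega]^2$. Hence $\Psi(\omega)\le\omega/2$ and $\Psi(\omega)\le\omega^2/\pi^2$.
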